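\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\Div}{\mathbf{div}\,}
\newcommand{\DivT}{\mathbf{div}_{\cT}\,}

\title{Block Least-Squares Neural Network Method\\ for Scalar Conservation Laws:\\ A Slope Bound Selects the Entropy Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block space-time least-squares neural network (LSNN) method of Cai, Chen, and Liu minimizes the residual of a scalar conservation law, with no entropy, viscosity, or total variation term. Its authors observed that it nevertheless finds the physical solution, and suggested that continuity of the network might be the reason. This paper proves a quantitative form of that suggestion for every $C^3$ flux, convex or not, in every dimension, and for all bounded periodic data. Let the spatial slopes of the trial functions be bounded by $L$, let the bound on their temporal slopes be sufficiently large, and let the blocks have length $\tau$. Then minimizers of the unmodified functional, even local ones, converge to the Kruzhkov solution as $L\to\infty$ and $\tau L\to 0$. For data of bounded variation the $L^1$ error is $O(L^{-1/2}+\tau L)$. The estimate carries over to ReLU networks that nearly minimize the functional built on the discrete divergence operator, when the integration mesh is fine enough.

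Both terms of the estimate are sharp. The first is attained in two dimensions. For the second, if $\tau L$ is held fixed and the flux is $u^4/4$, the computed shock travels at an explicit speed different from the Rankine--Hugoniot speed.
\end{abstract}

\section{Introduction}\label{sec1}

A nonlinear hyperbolic conservation law generally has many weak solutions, and a numerical method must single out the entropy solution \cite{Kru}. Mesh-based schemes do so by upwinding or viscosity. A method that only minimizes a residual has no visible mechanism of this kind. Moreover, the $L^2$ residual of a continuous function grows as the function approaches a shock \cite{CG}, and minimizing sequences may converge to functions that do not solve the equation \cite{ETO}.

For these reasons, error estimates for neural network methods have been obtained by placing the entropy inequalities in the loss. The weak physics-informed networks of \cite{DMM} test them against an adversarial network. The methods of \cite{Patel,Oub} impose them on control volumes, and \cite{Oub} gives a conditional $L^1$ estimate. Cao, Li, and Li \cite{CLL} use a computable Kruzhkov residual and prove an a priori rate for piecewise smooth solutions, assuming exact integration and global minimization.

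The least-squares neural network (LSNN) method \cite{CCL1,CCL2} takes another route. On successive space-time blocks it minimizes the squared space-time divergence of the flux plus a weighted mismatch with the incoming data. In \cite{CCL2} the divergence is evaluated by quadrature on the boundaries of control volumes. Nothing else is penalized, yet the experiments there produce the correct shocks, rarefactions, and compound waves. In discussing the rarefaction test, Cai, Chen, and Liu propose continuity of the approximation as a possible explanation \cite[Section~5.1]{CCL2}. Their analysis bounds the value of the functional and the quadrature error. It leaves open whether, and under what conditions, the method converges to the entropy solution.

Continuity alone is not enough, since a continuous network can have zero discrete loss and approximate an expansion shock (Proposition~\ref{p:exp}). We show that a \emph{bound on the slope}, together with short blocks, is enough. With spatial slopes at most $L$, a sufficiently large bound on temporal slopes, and blocks of length $\tau$, the error for data of bounded variation is at most
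\begin{equation}\label{main}
C\big(L^{-1/2}+\|f'''\|_\infty\,\tau L\big)
\end{equation}
in $L^1$ (Theorem~\ref{t:main} and Corollary~\ref{c:rate}). The dimension and the flux $f$ are arbitrary, no structure is assumed of the solution, and $C$ does not depend on the weight in the functional. Theorem~\ref{t:disc} adds the effects of the discrete divergence operator and of inexact training over ReLU networks. Theorems~\ref{t:speed} and~\ref{t:2d} show that neither term in \eqref{main} can be improved in general. We know of no earlier convergence result of this generality for a residual loss with no entropy, viscosity, or upwind term.

The proof never uses smallness of the loss. It derives entropy inequalities from \emph{minimality}: if a trial function violates one, an explicit deformation of its graph lowers the loss and respects the slope bounds (Lemma~\ref{l:ent}). Formally, the multiplier of the slope constraint is a viscosity that acts only where the constraint is active. This view of gradient constraints is familiar from sandpile models \cite{AEW}, and conservation laws with a fixed gradient constraint were studied in \cite{RS}. For a quadratic flux, our deformation is related to the contact variations used by Young \cite{Young} for the intrinsic Dirichlet energy in the Heisenberg group. The inequalities it yields resemble those of Brenier's transport-collapse scheme \cite{Bre}, but they hold only for a restricted cone of test functions. We adapt Kuznetsov's method \cite{Kuz}, in a kinetic form close to \cite{Per}, to this cone.

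Section~\ref{sec2} fixes the problem and recalls what is needed about entropy solutions. Section~\ref{sec3} proves the error estimate for the exact functional, and Section~\ref{sec4} treats the fully discrete method. Section~\ref{sec5} analyzes three test problems that show the role of the hypotheses. Section~\ref{sec6} discusses the scope of the results.

\section{Problem Formulation}\label{sec2}

Let $\T^d=\R^d/\mathbb{Z}^d$ with $d\ge1$, and let $f\in C^3(\R;\R^d)$. We study
\begin{equation}\label{pde}
\Div\bff(u):=u_t+\nabla\cdot f(u)=0\quad\text{in }\T^d\times(0,T),\qquad u(\cdot,0)=u_0,
\end{equation}
where $\bff(u)=(f(u),u)$ and $\nabla$ is the spatial gradient. The datum is bounded and measurable, and after an affine change of the unknown we may take $0\le u_0\le1$.

For points and velocities in $\R^d$, $|\cdot|$ is the $\ell^1$ norm; for spatial gradients it is the dual $\ell^\infty$ norm. We write $\|\cdot\|_1$ for the norm of $L^1(\T^d)$ and $\|\cdot\|_{0,S}$ for that of $L^2(S)$. Set
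\[
a=f',\qquad M_j=\max_{[-1,2]}|f^{(j)}|,\qquad \Pi(s)=\min\{1,\max\{0,s\}\}.
\]
The letter $C$ denotes constants depending only on $d$, $T$, $M_1$, and $M_2$. The modulus
\[
\omega(r)=\sup_{|y|\le r}\|u_0(\cdot+y)-u_0\|_1
\]
tends to zero with $r$ and satisfies $\omega(cr)\le(1+c)\,\omega(r)$. If $u_0$ has bounded variation, then $\omega(r)\le r\,\mathrm{TV}(u_0)$.

Throughout, $u$ is the entropy solution of \eqref{pde}. It takes values in $[0,1]$, and the $L^1$ contraction principle \cite{Kru} gives
\begin{equation}\label{mod}
\|u(\cdot+y,t)-u(\cdot,t)\|_1\le\omega(|y|),\qquad \|u(\cdot,t)-u(\cdot,s)\|_1\le C\omega(|t-s|).
\end{equation}
By the kinetic formulation \cite{LPT}, the indicator $\chi$ of $\{0<\xi<u(x,t)\}$ satisfies
\begin{equation}\label{kin}
\chi_t+a(\xi)\cdot\nabla\chi=\partial_\xi\mathfrak{m}
\end{equation}
for a finite nonnegative measure $\mathfrak m$ supported in $0\le\xi\le1$.

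For a function $\Phi(x,\xi)$ on $\T^d\times[0,1]$ and a measurable $w:\T^d\to[0,1]$, define
\[
\langle\Phi,w\rangle=\int_{\T^d}\int_0^{w(x)}\Phi(x,\xi)\,d\xi\,dx,\qquad (S_t\Phi)(x,\xi)=\Phi(x+ta(\xi),\xi).
\]

\begin{proposition}\label{p:kin}
If $\Phi\in C^1$ and $\Phi_\xi\ge\tau M_2|\nabla\Phi|$, then $\langle\Phi,u(\cdot,t+\tau)\rangle\le\langle S_\tau\Phi,u(\cdot,t)\rangle$.
\end{proposition}

\begin{proof}
For $t\le s\le t+\tau$, the function $S_{t+\tau-s}\Phi$ is annihilated by $\partial_s+a(\xi)\cdot\nabla$ and is nondecreasing in $\xi$. Use it as a test function in \eqref{kin}.
\end{proof}

\section{Block Least-Squares Method}\label{sec3}

Let $T=n_b\tau$, $t_k=k\tau$, and $\Omega_k=\T^d\times[t_{k-1},t_k]$. For a weight $\alpha>0$ and a measurable datum $g:\T^d\to[0,1]$, the block functional of \cite{CCL1,CCL2} is
\begin{equation}\label{ls}
\cL^k(v;g)=\|\Div\bff(v)\|_{0,\Omega_k}^2+\alpha\,\|v(\cdot,t_{k-1})-g\|_{0,\T^d}^2 .
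\end{equation}
We minimize it over the set of Lipschitz functions
\begin{equation}\label{class}
\cK^k=\big\{v:\Omega_k\to[0,1]\ :\ |\nabla v|\le L,\ |v_t|\le\Lambda\ \text{ a.e.}\big\}.
\end{equation}
Networks contained in this set are described in Section~\ref{sec4}. The set is compact for uniform convergence and $\cL^k$ is lower semicontinuous on it, so minimizers exist. The block method is
\begin{equation}\label{method}
g^0=u_0,\qquad v^k\in\operatorname*{argmin}_{v\in\cK^k}\cL^k(v;g^{k-1}),\qquad g^k=v^k(\cdot,t_k).
\end{equation}
An \emph{$\varepsilon$-minimizer} is a member of $\cK^k$ whose loss exceeds the minimum by at most $\varepsilon$. Local minimizers are understood in $\cK^k$ with the maximum norm.

In this section and the next we assume
\begin{equation}\label{stand}
L\ge1,\qquad \Lambda\ge L+\alpha,\qquad (1+M_2)\,\tau L\le\tfrac1{16},
\end{equation}
and we write
\[
\beta=\tau+\frac1\alpha,\qquad \nu=M_3\,\tau L+\frac{L+\alpha}{\Lambda},\qquad A=40(1+M_1+M_2).
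\]
A function $\Phi\in C^1(\T^d\times[0,1])$ is called \emph{admissible} if
\begin{equation}\label{adm}
\Phi_\xi\ge A\big(L^{-1}|\nabla\Phi|+\nu|\Phi|\big).
\end{equation}
For such $\Phi$, minimizers obey the same inequality as the entropy solution.

\begin{lemma}\label{l:ent}
Let $v$ be an $\varepsilon$-minimizer of $\cL^k(\cdot;g)$, and let $\Phi$ be admissible. If $\vartheta>0$ and $\vartheta\max\{\|\Phi\|_\infty,\|\Phi_\xi\|_\infty\}\le\frac14$, then
\begin{equation}\label{ent}
\langle\Phi,v(\cdot,t_k)\rangle\le\langle S_\tau\Phi,g\rangle+\frac{\beta\varepsilon}{2\vartheta}+3\vartheta\|\Phi\|_\infty^2 .
\end{equation}
For a local minimizer, \eqref{ent} holds without its last two terms.
\end{lemma}

\begin{proof}
Take $k=1$ and put $R=\Div\bff(v)=v_t+a(v)\cdot\nabla v$.

\emph{Step 1: the deformation.} Let $\varphi(x,\xi,t)=(S_{\tau-t}\Phi)(x,\xi)$ and $D=\partial_t+a(\xi)\cdot\nabla$, so that $D\varphi=0$. By \eqref{stand} and \eqref{adm}, $\tau M_2|\nabla\Phi|\le\frac12\Phi_\xi$. Hence
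\[
\tfrac A2\big(L^{-1}|\nabla\varphi|+\nu|\varphi|\big)\le\varphi_\xi\le2\|\Phi_\xi\|_\infty .
\]
Set $\theta=\vartheta/\beta$, $b=b(t)=\theta(t+1/\alpha)$, and $p=b\varphi_\xi$. Then $\theta/\alpha\le b\le\vartheta$, and
\begin{equation}\label{pb}
0\le p\le\tfrac12,\qquad b|\nabla\varphi|\le 2Lp/A,\qquad \nu b|\varphi|\le2p/A .
\end{equation}
Define functions of $(x,\xi,t)$ by
\[
V=\xi-b\varphi,\qquad X=x+Y(\xi,\varphi,t),\qquad\text{where}\quad Y(\xi,q,t)=\int_0^t\big[a(\xi-b(s)q)-a(\xi)\big]\,ds .
\]
They are chosen so that
\begin{equation}\label{DX}
DV=-\theta\varphi,\qquad DX=a(V).
\end{equation}
Since $b$ is increasing and $b|\varphi|\le\frac14$, at $q=\varphi$ we have
\[
|Y_q|\le\tau M_2b,\qquad |Y_\xi|\le\tau M_3b|\varphi|,\qquad |Y_t|\le M_2b|\varphi| .
\]
Together with \eqref{stand}, \eqref{pb}, and $|\varphi_t|\le M_1|\nabla\varphi|$, these bounds give
\begin{align}
L|X_\xi|+|Y_q||\nabla\varphi|&\le\frac{2p}{A}+\frac p{16}+\frac p{8A}\le\frac p8,\label{bx}\\
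|V_t|+L|X_t|&\le(1+M_2)(L+\alpha)\,b|\varphi|+2M_1b|\nabla\varphi|\le\frac{\Lambda p}{10}.\label{bt}
\end{align}

From now on, all functions of $(x,\xi,t)$ are evaluated at $\xi=v(x,t)$. Denote the composite maps by $\hat X(x,t)$ and $\hat V(x,t)$. The spatial Jacobian matrix of $\hat X$ is $I+Z$, where
\[
Z=Y_q\otimes\nabla\varphi+X_\xi\otimes\nabla v .
\]
By \eqref{bx}, $Z$ has operator norm at most $p/8\le1/16$. Thus $\hat X(\cdot,t)$ is the identity plus a periodic contraction, and $(x,t)\mapsto(\hat X,t)$ is a bi-Lipschitz bijection of $\Omega_1$. As $Z$ has rank at most two, $J=|\det(I+Z)|$ satisfies
\begin{equation}\label{J}
(1-p/8)^2\le J\le(1+p/8)^2 .
\end{equation}
Define a Lipschitz function $w$ on $\Omega_1$ by
\begin{equation}\label{w}
w(\hat X(x,t),t)=\hat V(x,t).
\end{equation}
Bi-Lipschitz maps preserve null sets, so the chain rule applies to \eqref{w} almost everywhere. Derivatives of $w$ below are evaluated at $(\hat X,t)$.

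\emph{Step 2: the slope bounds are preserved.} We have $\nabla\hat V=(1-p)\nabla v-b\nabla\varphi$. Therefore
\[
|\nabla w|\le\frac{|\nabla\hat V|}{1-p/8}\le L\,\frac{1-p+2p/A}{1-p/8}\le L .
\]
Let $m=V_\xi-\nabla w\cdot X_\xi$. Since $V_\xi=1-p$, \eqref{bx} gives
\begin{equation}\label{m}
0\le1-\tfrac98p\le m\le1-\tfrac78p .
\end{equation}
Differentiating \eqref{w} in $t$ gives $w_t=mv_t+V_t-\nabla w\cdot X_t$. Hence $|w_t|\le\Lambda$ by \eqref{bt} and \eqref{m}. It follows that $\Pi(w)\in\cK^1$. Truncation increases neither term of \eqref{ls}, so $\cL^1(\Pi(w);g)\le\cL^1(w;g)$. We also have
\[
\|\Pi(w)-v\|_\infty\le\|\hat V-v\|_\infty+L\|\hat X-x\|_\infty\le2\vartheta\|\Phi\|_\infty .
\]

\emph{Step 3: the change of the loss.} Apply $\partial_t+a(v)\cdot\nabla$ to \eqref{w}. By \eqref{DX},
\[
w_t+\nabla w\cdot\big(a(V)+X_\xi R\big)=-\theta\varphi+V_\xi R,\qquad\text{that is,}\qquad \Div\bff(w)=mR-\theta\varphi .
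\]
From \eqref{J} and \eqref{m} we get $J\le2$, $1-2p\le mJ\le1$, and $m^2J\le1-p/2$. Consequently
\[
(mR-\theta\varphi)^2J\le R^2-2\theta\varphi R-\tfrac p2R^2+4p\theta|\varphi R|+2\theta^2\varphi^2\le R^2-2\theta\varphi R+6\theta^2\varphi^2 .
\]
At $t=0$ we have $\hat X=x$ and $w=v-\theta\varphi/\alpha$. Changing variables in the residual term, we obtain
\begin{equation}\label{change}
\cL^1(w;g)-\cL^1(v;g)\le-2\theta\left(\int_{\Omega_1}\varphi R+\int_{\T^d}\varphi\,(v-g)\Big|_{t=0}\right)+6\theta^2\beta\|\Phi\|_\infty^2 .
\end{equation}
Since $D\varphi=0$, integration by parts gives $\frac{d}{dt}\langle S_{\tau-t}\Phi,v(\cdot,t)\rangle=\int_{\T^d}\varphi R\,dx$. Since $\varphi$ is nondecreasing in $\xi$,
\[
\int_{\T^d}\varphi\,(v-g)\Big|_{t=0}\ge\langle S_\tau\Phi,v(\cdot,0)\rangle-\langle S_\tau\Phi,g\rangle .
\]
So the parenthesis in \eqref{change} is at least $\langle\Phi,v(\cdot,\tau)\rangle-\langle S_\tau\Phi,g\rangle$. The left-hand side of \eqref{change} is at least $-\varepsilon$, and division by $2\theta$ proves \eqref{ent}. For a local minimizer the left-hand side is nonnegative when $\vartheta$ is small, and we let $\vartheta\to0$.
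\end{proof}

Condition \eqref{adm} excludes the test functions of the Kruzhkov entropies, which are constant in $\xi$ on each side of one value. We restore admissibility by a small exponential tilt. The next theorem allows inexact minimization and inexact transfer of data between blocks; both are needed in Section~\ref{sec4}.

\begin{theorem}\label{t:main}
Assume \eqref{stand}. Let $g^0,\dots,g^{n_b}:\T^d\to[0,1]$ be measurable, and let $v^k$ be an $\varepsilon_k$-minimizer of $\cL^k(\cdot;g^{k-1})$. Set
\[
\rho=L^{-1/2}+\nu+\sum_{k=1}^{n_b}\sqrt{\beta\varepsilon_k}.
\]
Then
\begin{equation}\label{err}
\max_k\|g^k-u(\cdot,t_k)\|_1\le C\Big(\rho+\omega(\rho)+\|g^0-u_0\|_1+\sum_{k=1}^{n_b}\|g^k-v^k(\cdot,t_k)\|_1\Big).
\end{equation}
If $v^k$ is a local minimizer, one may put $\varepsilon_k=0$.
\end{theorem}

\begin{proof}
Let $\kappa=A\rho$. We may assume $\kappa\le1$, since the left-hand side of \eqref{err} is at most one. The definition of $\rho$ and \eqref{stand} give
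\begin{equation}\label{rho}
\frac1{L\rho}+\nu\le\rho,\qquad \frac{\tau M_2}{\rho}\le\frac\rho{16}.
\end{equation}
Let $\psi$ be the periodization of $\exp(-\sqrt{1+x\cdot x/\rho^2})$, normalized to unit mass. Then
\begin{equation}\label{ker}
|\nabla\psi|\le\psi/\rho,\qquad \psi(x+y)\le e^{|y|/\rho}\psi(x).
\end{equation}
Fix $H\in C^1(\R)$ with $0\le H'\le2$, $H=0$ on $(-\infty,0]$, and $H=1$ on $[1,\infty)$. Define $\eta$ by $\eta(0)=0$ and $\eta'(s)=H(s/\rho)e^{\kappa s}$. For $s\le1$,
\begin{equation}\label{eta}
0\le\eta'\le e,\qquad \kappa\eta'\le\eta''\le3e/\rho,\qquad s\eta''\le\rho\eta''+\kappa\eta',\qquad s_+-\rho\le\eta\le e\,s_+ .
\end{equation}
For $w,z:\T^d\to[0,1]$, put
\[
E(w,z)=\iint\psi(x-y)\,\eta(w(x)-z(y))\,dx\,dy .
\]
Because $\eta$ vanishes on $(-\infty,0]$, we have $\eta(w-z)=\int_0^w\int_z^1\eta''(\xi-\zeta)\,d\zeta\,d\xi$. Write $u^k=u(\cdot,t_k)$ and $E_k=E(g^k,u^k)$. Fix $k$ and abbreviate $g=g^{k-1}$.

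\emph{Step 1: the approximation is traced back.} Let
\[
\Phi(x,\xi)=\int\psi(x-y)\,\eta'(\xi-u^k(y))\,dy .
\]
Then $0\le\Phi\le e$, $|\nabla\Phi|\le\Phi/\rho$, and $\kappa\Phi\le\Phi_\xi\le3e/\rho$. By \eqref{rho}, $\Phi$ is admissible. Apply Lemma~\ref{l:ent} with $\vartheta=\sqrt{\beta\varepsilon_k}/40\le\rho/40$, or use its last statement if $\varepsilon_k=0$. This gives
\begin{equation}\label{s1}
E_k=\langle\Phi,g^k\rangle\le\langle S_\tau\Phi,g\rangle+21\sqrt{\beta\varepsilon_k}+e\,\|g^k-v^k(\cdot,t_k)\|_1 .
\end{equation}

\emph{Step 2: the entropy solution is traced back.} By Fubini's theorem, $\langle S_\tau\Phi,g\rangle=\langle\Psi,1\rangle-\langle\Psi,u^k\rangle$, where
\[
\Psi(y,\zeta)=\int_{\T^d}\int_0^{g(x)-\zeta}\psi\big(x-y+\tau a(\zeta+s)\big)\,\eta''(s)\,ds\,dx .
\]
This function is nonnegative and $C^1$, and $|\nabla\Psi|\le\Psi/\rho$. Let
\[
P(y,\zeta)=\int_{\T^d}\psi\big(x-y+\tau a(g(x))\big)\,\eta'(g(x)-\zeta)\,dx .
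\]
By \eqref{rho} and \eqref{ker}, $\Psi\le2P$. Differentiating in $\zeta$ and using $\eta''\ge\kappa\eta'$, we find
\[
-\Psi_\zeta\ge\kappa P-\frac{\tau M_2}{\rho}\Psi\ge\Big(\frac\kappa2-\frac\rho{16}\Big)\Psi\ge\frac\rho{16}\Psi\ge\tau M_2|\nabla\Psi| .
\]
So Proposition~\ref{p:kin} applies to $-\Psi$. Since $\langle\Psi,1\rangle=\langle S_\tau\Psi,1\rangle$, it gives
\begin{equation}\label{s2}
\langle S_\tau\Phi,g\rangle\le\iint\int_0^{g(x)}\!\!\int_{u^{k-1}(y)}^1\psi\big(x-y+\tau(a(\xi)-a(\zeta))\big)\,\eta''(\xi-\zeta)\,d\zeta\,d\xi\,dx\,dy .
\end{equation}

\emph{Step 3: the recursion.} Only $\xi\ge\zeta$ contributes to \eqref{s2}. There, by \eqref{rho} and \eqref{ker}, the kernel is at most $\psi(x-y)\big(1+2\tau M_2(\xi-\zeta)/\rho\big)$. For $w,z\in[0,1]$ and $r=(w-z)_+$, the third inequality in \eqref{eta} gives
\[
\int_0^w\int_z^1(\xi-\zeta)\,\eta''(\xi-\zeta)\,d\zeta\,d\xi=\int_0^r(r-s)\,s\,\eta''(s)\,ds\le(\rho+\kappa)\,\eta(w-z).
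\]
Hence the right-hand side of \eqref{s2} is at most $\big(1+2M_2(1+A)\tau\big)E_{k-1}$. Inserting this in \eqref{s1} and iterating, we get
\[
\max_kE_k\le C\Big(E_0+\rho+\sum_k\|g^k-v^k(\cdot,t_k)\|_1\Big).
\]

\emph{Step 4: conclusion.} By \eqref{mod} and $\omega(|y|)\le(1+|y|/\rho)\,\omega(\rho)$,
\[
\iint\psi(x-y)\,|u^k(x)-u^k(y)|\,dx\,dy\le C\omega(\rho).
\]
The last bounds in \eqref{eta} now give
\[
E_0\le e\|g^0-u_0\|_1+C\omega(\rho),\qquad \|(g^k-u^k)_+\|_1\le E_k+\rho+C\omega(\rho).
\]
This proves \eqref{err} for the positive part. For the negative part, replace $u$, $v^k$, $g^k$, and $f(\xi)$ by $1-u$, $1-v^k$, $1-g^k$, and $-f(1-\xi)$. All hypotheses are unchanged.
\end{proof}

\begin{corollary}\label{c:rate}
Assume \eqref{stand}, and let $g^k$ be given by \eqref{method} with any choice of global or local minimizers. For fixed $\alpha$,
\[
\max_k\|g^k-u(\cdot,t_k)\|_1\to0\qquad\text{as}\quad L\to\infty,\quad \tau L\to0,\quad \Lambda/L\to\infty .
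\]
If $u_0$ has bounded variation and $\Lambda\ge(L+\alpha)\sqrt L$, then
\[
\max_k\|g^k-u(\cdot,t_k)\|_1\le C\big(1+\mathrm{TV}(u_0)\big)\big(L^{-1/2}+M_3\,\tau L\big).
\]
\end{corollary}

\begin{remark}\label{r:all}
For $\varepsilon_k$-minimizers, \eqref{err} extends to all times at the price of a term $C\tau L$. Comparison with the time-independent function $v^k(\cdot,t_{k-1})$ gives $\|\Div\bff(v^k)\|_{0,\Omega_k}^2\le\tau M_1^2L^2+\varepsilon_k$. Hence $\int_{\Omega_k}|v^k_t|\le2M_1\tau L+\sqrt{\tau\varepsilon_k}$, and it remains to use \eqref{mod}.
\end{remark}

\begin{remark}
For a quadratic flux, $M_3=0$ and the block length is restricted only by \eqref{stand}. For any flux, if $u$ itself obeys the bounds in \eqref{class}, then the minimum is zero and \eqref{method} returns $u$ exactly. Unlike a fixed viscosity, the constraint does not perturb such solutions.
\end{remark}

\section{Discrete Divergence Operator}\label{sec4}

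Partition $\Omega_k$ into a uniform mesh $\cT$ of cells $K=Q\times I$. Here $Q$ is a cube of side $h$ and center $x_Q$, and $I$ is an interval of length $\delta$. The operator of \cite{CCL2} is the piecewise constant function
\[
\DivT\bff(v)\big|_K=\frac1{|K|}\sum_{F\subset\partial K}\cQ_F\big(\bff(v)\cdot\mathbf n\big),
\]
where $\cQ_F$ is a composite mid-point or trapezoidal rule on the face $F$. The number of sub-intervals is arbitrary. We use only that the weights are nonnegative with sum $|F|$, and that parallel faces carry translates of one rule. Applying the mid-point rule to the integrals in \eqref{ls} gives
\[
\cL^k_\cT(v;g)=\|\DivT\bff(v)\|_{0,\Omega_k}^2+\alpha\sum_Q|Q|\,\big(v(x_Q,t_{k-1})-g(x_Q)\big)^2 .
\]

\subsection{Networks with bounded slopes}

Let $(x_j,s_j)$, $1\le j\le N$, be the points at which $\cL^k_\cT$ evaluates $v$. For $c\in[0,1]^N$, consider McShane's formula \cite{McS}
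\begin{equation}\label{net}
\mathcal N_c(x,t)=\min\Big\{1,\ \min_{j}\big(c_j+L\,\mathrm{dist}(x,x_j)+\Lambda|t-s_j|\big)\Big\},
\end{equation}
where $\mathrm{dist}(x,y)=\sum_i\min\{|x^i-y^i|,\,1-|x^i-y^i|\}$ on $[0,1]^d$. An absolute value, or the minimum of two numbers, takes a fixed number of ReLU neurons. So \eqref{net} is a ReLU network with $O(dN)$ neurons and $O(\log N)$ layers, and it belongs to $\cK^k$ for every $c$.

Let $\cM^k\subset\cK^k$ be any set of networks containing those in \eqref{net}. One example is the set of all networks of a sufficiently large fixed architecture that lie in $\cK^k$. If $v\in\cK^k$ and $c_j=v(x_j,s_j)$, then $\mathcal N_c=v$ at all $N$ points. Hence
\begin{equation}\label{same}
\min_{\cM^k}\cL^k_\cT(\cdot;g)=\min_{\cK^k}\cL^k_\cT(\cdot;g).
\end{equation}
The block LSNN method starts from the piecewise constant function $g^0$ of cell averages of $u_0$. With training tolerances $\varepsilon_k\ge0$, it finds $u^k_\cT\in\cM^k$ such that
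\begin{equation}\label{lsnn}
\cL^k_\cT(u^k_\cT;g^{k-1})\le\min_{\cM^k}\cL^k_\cT(\cdot;g^{k-1})+\varepsilon_k,\qquad g^k=u^k_\cT(\cdot,t_k).
\end{equation}

\subsection{Error estimate}

The quantity $\mu=Lh+\Lambda\delta$ controls the oscillation of a trial function over one cell. The two functionals need not be close at a given trial function, because its derivatives may oscillate within cells. They can, however, be compared after smoothing. The following lemma is proved in the Appendix.

\begin{lemma}\label{l:smooth}
Assume \eqref{stand} and $\mu\le1$. For each $v\in\cK^k$ there is $\bar v\in\cK^k$ with $\|\bar v-v\|_\infty\le2\sqrt\mu$ and
\[
\cL^k(\bar v;g)\le\cL^k_\cT(v;g)+\gamma,\qquad \cL^k_\cT(\bar v;g)\le\cL^k(v;g)+\gamma,\qquad \gamma=C\Lambda(1+\tau\Lambda)\sqrt\mu,
\]
for every $g:\T^d\to[0,1]$ whose oscillation on each cube $Q$ is at most $d\mu$.
\end{lemma}

\begin{theorem}\label{t:disc}
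Assume \eqref{stand}, and let $u^k_\cT$ satisfy \eqref{lsnn}. Then
\[
\max_k\|u^k_\cT(\cdot,t_k)-u(\cdot,t_k)\|_1\le C\big(\rho_\cT+\omega(\rho_\cT)\big),
\]
where
\[
\rho_\cT=L^{-1/2}+M_3\,\tau L+\frac{L+\alpha}{\Lambda}+\frac{\sqrt{\beta\Lambda(1+\tau\Lambda)}}{\tau}\,\mu^{1/4}+\sum_{k=1}^{n_b}\sqrt{\beta\varepsilon_k}.
\]
\end{theorem}

\begin{proof}
Since $\beta\Lambda\ge1\ge\tau$, we have $\rho_\cT\ge\mu^{1/4}$, so we may assume $\mu\le1$. Every $g^{k-1}$ satisfies the hypothesis of Lemma~\ref{l:smooth}. Let $w$ minimize $\cL^k(\cdot;g^{k-1})$ over $\cK^k$. By the lemma and \eqref{same}, with the datum $g^{k-1}$ suppressed,
\[
\cL^k(\bar u^k_\cT)\le\cL^k_\cT(u^k_\cT)+\gamma\le\cL^k_\cT(\bar w)+\varepsilon_k+\gamma\le\cL^k(w)+\varepsilon_k+2\gamma .
\]
Thus $v^k=\bar u^k_\cT$ is an $(\varepsilon_k+2\gamma)$-minimizer of the exact functional. Moreover, $\|g^k-v^k(\cdot,t_k)\|_1\le2\sqrt\mu$ and $\|g^0-u_0\|_1\le C\omega(h)\le C\omega(\rho_\cT)$. Since $n_b(\sqrt{\beta\gamma}+\sqrt\mu)\le C\rho_\cT$, Theorem~\ref{t:main} gives the result.
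\end{proof}

\begin{remark}
Fix $\alpha$ and take $\tau\simeq L^{-3/2}$, $\Lambda=1/\tau$, $\varepsilon_k\le L^{-4}$, and $h,\delta\simeq L^{-13}$. For data of bounded variation the error is then $O(L^{-1/2})$, at all times by Remark~\ref{r:all}. For a fixed quadrature rule, the network size is polynomial in $L$. The exponent of the mesh size has not been optimized.
\end{remark}

\begin{remark}
The use of surface integrals is essential in Theorem~\ref{t:disc}. Suppose the pointwise residual were sampled at cell centers instead, and let $u_0$ be smooth and $L$ large. Take a time-independent network in $\cK^k$ that equals $g^0(x_Q)$ in a neighborhood of each $x_Q$. It would have zero loss on every block, whatever the flux.
\end{remark}

\section{Test Problems}\label{sec5}

This section studies three problems modeled on the experiments in \cite{CCL2}. All statements are proved; no computation is involved.

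\subsection{Inviscid Burgers' equation}

The first problem shows that convergence for all data requires $Lh\to0$. In particular, the slope bound cannot be dropped.

\begin{proposition}\label{p:exp}
Let $d=1$, $f(u)=u^2-u$, and $0<c\le\frac12$. Let $u_0=\frac12-c$ on $(-\frac12,0)$ and $u_0=\frac12+c$ on $(0,\frac12)$. Suppose that $0$ and $\frac12$ are mesh points and $Lh\ge4c$. Then there is a time-independent ReLU network $v\in\cK^k$ that has zero discrete loss on every block, with $\|v-u_0\|_1\le h$.
\end{proposition}

\begin{proof}
Replace the two jumps of $u_0$ by linear transitions on $[0,\frac h2]$ and $[\frac12,\frac12+\frac h2]$. The slopes are at most $4c/h$. The resulting function agrees with $u_0$ at cell centers, and $f(v)=c^2-\frac14$ on every vertical edge. So both terms of $\cL^k_\cT$ vanish.
\end{proof}

These minimizers converge to the stationary weak solution $u_0$, whereas the entropy solution has a rarefaction at $x=0$.

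\subsection{Riemann problem with $f(u)=\frac14u^4$}

Let $u_0=1$ on $(-\frac12,0)$ and $u_0=0$ on $(0,\frac12)$. For $t\le\frac14$, the entropy solution has a shock from $1$ to $0$ at $x=t/4$. We now hold $\tau L=\lambda$ fixed. The number $\lambda>0$ is arbitrary, and \eqref{stand} is not assumed.

For $s\in\R$, put $q_s(\xi)=\xi+\lambda(\xi^3-s)$. Define $B_s$ on $\R\times[0,\lambda]$ by
\[
B_s=\xi\quad\text{on the line}\quad x=-q_s(\xi)+t\xi^3,\qquad 0\le\xi\le1,
\]
with $B_s=1$ to the left of these lines and $B_s=0$ to their right. This is a Lipschitz solution of the conservation law, with $|\partial_xB_s|\le1$ and $B_s(x,\lambda)=\Pi(\lambda s-x)$. The next lemma is proved in the Appendix.

\begin{lemma}\label{l:prof}
The equation
\begin{equation}\label{speed}
\int_0^1\Pi\big(\xi+\lambda(\xi^3-s)\big)\,d\xi=\frac12
\end{equation}
has a unique root $s_\lambda$ in $[0,1]$. It satisfies $0<s_\lambda<\frac14$, and $s_\lambda=\frac14-\frac\lambda4+O(\lambda^2)$ as $\lambda\to0$. Among Lipschitz solutions $v:\R\times[0,\lambda]\to[0,1]$ with $|v_x|\le1$, the function $B_{s_\lambda}$ is the unique minimizer of $\int_\R(v(x,0)-\Pi(-x))^2dx$.
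\end{lemma}

\begin{theorem}\label{t:speed}
Fix $\alpha,\lambda>0$. Let $L\to\infty$ with $\tau=\lambda/L$ and $\Lambda/L\to\infty$, and let $g^k$ be given by \eqref{method}. For every $\epsilon>0$, all large $L$, and all $t_k\le\frac14$,
\[
g^k=1\ \text{ on }[-\tfrac18,\ s_\lambda t_k-\epsilon],\qquad g^k=0\ \text{ on }[s_\lambda t_k+\epsilon,\ \tfrac38].
\]
\end{theorem}

Thus the computed shock is too slow for every $\lambda>0$. For small $\lambda$ the error in its speed is about $\tau L/4$, so the second term in \eqref{main} has the right order.

\begin{proof}
We use two comparison principles on one block, which we take to be $[0,\tau]$.

(i) \emph{Let $v$ and $w$ be minimizers for data $g\le G$, respectively. Then $\min\{v,w\}$ is a minimizer for $g$, and $\max\{v,w\}$ is a minimizer for $G$.} Indeed, passing to the minimum and maximum keeps the sum of the residual terms and does not increase the sum of the mismatch terms.

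(ii) \emph{Let $v$ be a minimizer for $G$, and let $B\in\cK^1$ have zero residual. If $B\ge\min\{v,G\}$ at $t=0$, then $v\le B$. If $B\le\max\{v,G\}$ at $t=0$, then $v\ge B$.} In the first case, replacing $v$ by $\min\{v,B\}$ increases neither integrand in \eqref{ls}. By minimality, $v\le B$ at $t=0$ and $v$ has zero residual on $\{v>B\}$. Then $\max\{v,B\}$ is a solution with the same mass as $B$, so it equals $B$. The second case is symmetric.

On the period $[-\frac58,\frac38]$, define the trapezoids
\[
G_{c',c}(x)=\Pi\big(L\min\{x-c',\,c-x\}\big).
\]
Write $s=s_\lambda$ and assume $\epsilon<s$. We claim that for large $L$, all $c'\in[-\frac9{16},-\frac14]$, and all $c\in[0,\frac14]$, every minimizer $v$ with datum $G_{c',c}$ satisfies
\begin{equation}\label{claim}
G_{c'+\tau,\;c+(s-\epsilon)\tau}\le v(\cdot,\tau)\le G_{c',\;c+(s+\epsilon)\tau}.
\end{equation}

Let $W$ be the rarefaction solution on the line with initial value $\Pi(L(x-c'))$. It satisfies $0\le W_x\le L$ and
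\[
\Pi(L(x-c'-\tau))\le W(x,\tau)\le\Pi(L(x-c')).
\]
For $r\in[0,1]$ and large $L$, the function $\tilde B_r=\min\{W,\ B_r(L(x-c),Lt)\}$ belongs to $\cK^1$ and has zero residual.

Pass to the variables $(L(x-c),Lt)$. The spatial slope bound becomes $1$, the block length becomes $\lambda$, and the weight becomes $\alpha/L$. Let $D_*$ be the minimum value in Lemma~\ref{l:prof}. Comparison with $\tilde B_s$ shows that the squared residual norm of $v$ is at most $\alpha D_*/L$, and its squared mismatch norm is at most $D_*$.

Consider any sequence of such minimizers with $L\to\infty$. Their time derivatives are locally bounded in $L^2$. Together with the spatial slope bound, this makes the sequence locally equicontinuous on $\R\times[0,\lambda]$. Any limit is a solution with $|v_x|\le1$, hence Lipschitz, and its squared mismatch with $\Pi(-x)$ is at most $D_*$. By Lemma~\ref{l:prof}, the sequence converges locally uniformly to $B_s$.

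At $t=0$, we have $B_{s-\epsilon}<B_s<B_{s+\epsilon}$ on the interval $(-q_s(1),-q_s(0))$. Because $0<s<1$, the two sets
\[
\{B_{s+\epsilon}(x,0)<\Pi(-x)\}\subset[-q_{s+\epsilon}(1),0],\qquad \{B_{s-\epsilon}(x,0)>\Pi(-x)\}\subset[-1,-q_{s-\epsilon}(0)]
\]
lie in a compact part of that interval. For large $L$, therefore, $B_{s-\epsilon}<v<B_{s+\epsilon}$ on these sets. Now (ii) gives $\tilde B_{s-\epsilon}\le v\le\tilde B_{s+\epsilon}$, and \eqref{claim} follows.

Finally, $G_{-1/2,\,0}\le u_0\le G_{-1/2-1/L,\;1/L}$. Induction using (i) and \eqref{claim} gives
\[
G_{-1/2+t_k,\;(s-\epsilon)t_k}\le g^k\le G_{-1/2-1/L,\;1/L+(s+\epsilon)t_k}\qquad\text{for }t_k\le\tfrac14,
\]
which implies the theorem.
\end{proof}

\subsection{Two-dimensional problem}

A single jump can be approximated with slope $L$ to accuracy $O(1/L)$. The weaker rate in \eqref{main} is nevertheless the true worst-case rate, because the method flattens a corrugated shock front.

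\begin{theorem}\label{t:2d}
Let $d=2$, $f(u)=(u^2-u,0)$, and $T=\frac14$. There are absolute constants $L_0$ and $C_0$ with the following property. For each $L\ge L_0$ there is a datum with $\mathrm{TV}(u_0)\le C_0$ such that every solution of \eqref{method} satisfies
\[
\max_k\|g^k-u(\cdot,t_k)\|_1\ge\tfrac1{16}L^{-1/2},
\]
for all $\alpha$, $\tau$, and $\Lambda\ge L(L+\alpha)$ obeying \eqref{stand}.
\end{theorem}

\begin{proof}
Let $\ell=L^{-1/2}$ and $n=\lceil N_0/\ell\rceil$, where the absolute constant $N_0$ is fixed below. Divide the $x_2$-circle into $2n$ equal intervals, and let $z(x_2)$ alternate between $0$ and $\ell$ on them. Set $u_0=1$ for $-\frac12<x_1<z(x_2)$ and $u_0=0$ for $z(x_2)<x_1<\frac12$. Then $\mathrm{TV}(u_0)=2+2n\ell\le2N_0+4$. The jump at $x_1=z(x_2)$ is a stationary entropy shock, so $u=u_0$ for $|x_1|<\frac14$ and $t\le T$.

For $|x_1|\le\frac12$, define
\[
\Phi^k(x,\xi)=\Big(\min\{x_1,\ \tfrac38-t_k-x_1\}+\frac{2A\xi}{L}\Big)_+ .
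\]
For large $L$ and $\xi\in[-1,2]$, this function vanishes near $x_1=\pm\frac12$ and is at most one. Since $\nu\le1/L$, it satisfies \eqref{adm} almost everywhere. Mollification preserves \eqref{adm}, so Lemma~\ref{l:ent} gives
\[
\langle\Phi^k,g^k\rangle\le\langle S_\tau\Phi^k,g^{k-1}\rangle .
\]

Let $y_k=\frac12(\frac38-t_{k-1})\ge\frac1{16}\ge\ell$. The horizontal velocity $2\xi-1$ lies in $[-1,1]$ for $0\le\xi\le1$. Hence
\[
S_\tau\Phi^k-\Phi^{k-1}\le
\begin{cases}
\tau(2\xi-1),&\tau\le x_1\le y_k,\\
\tau,&-\tau-2A/L\le x_1<\tau,\\
0,&\text{otherwise.}
\end{cases}
\]
Since $\int_0^g(2\xi-1)\,d\xi=-g(1-g)$ and $\tau\le1/L$, it follows that
\[
\langle\Phi^k,g^k\rangle\le\langle\Phi^{k-1},g^{k-1}\rangle-\tau\int_{\{\tau<x_1<\ell\}}g^{k-1}(1-g^{k-1})\,dx+\frac{C\tau}{L}.
\]
Also $\langle\Phi^0,u_0\rangle\le(\ell+2A/L)^2\le C/L$. Summing over $k$, we find an index $k$ for which
\begin{equation}\label{thin}
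\int_{\{\tau<x_1<\ell\}}g^k(1-g^k)\,dx\le C_1/L,
\end{equation}
where $C_1$ is absolute and does not depend on $N_0$.

Fix $x_1\in(\tau,\ell)$, and group the $x_2$-intervals into $n$ adjacent pairs. In each pair, $u$ is $0$ on one interval and $1$ on the other. If $|g^k-u|\ge\frac14$ throughout one of them, the pair contributes at least $1/(8n)$ to $\int|g^k-u|\,dx_2$. Otherwise $g^k$ passes from below $\frac14$ to above $\frac34$. If $k\ge1$, the slope bound then forces a contribution of at least $3/(32L)$ to $\int g^k(1-g^k)\,dx_2$. We may indeed choose $k\ge1$ in \eqref{thin}, by omitting the first term of the sum and enlarging $C_1$.

Summing over the pairs and integrating in $x_1$, we obtain
\[
n(\ell-\tau)\le8n\,\|g^k-u(\cdot,t_k)\|_1+11C_1 .
\]
Take $N_0=44C_1$. Since $\tau\le\ell/4$, the error is at least $\ell/16$.
\end{proof}

\section{Discussion and Conclusion}\label{sec6}

The block least-squares functional needs no entropy term to select the Kruzhkov solution. It suffices to bound the slopes of the trial functions and to keep the blocks short compared with the time $1/L$ in which such functions can break. The residual is invariant under $(x,t)\mapsto(-x,-t)$. The direction of time enters only through the end of the block that carries the data, and Lemma~\ref{l:ent} turns this asymmetry into entropy inequalities.

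The test problems show what each hypothesis prevents. If the integration mesh does not resolve the allowed slopes, expansion shocks can have zero loss. If $\tau L$ stays fixed and the flux is not quadratic, shocks can move at the wrong speed even with exact integration. Under \eqref{stand} the second effect is absent for Burgers' equation, so tests on that equation would not reveal it.

The results have three limitations. First, the boundary conditions are periodic. Second, the experiments in \cite{CCL2} use small networks, long blocks, and no explicit slope bound. They lie outside the regime of Theorem~\ref{t:disc}, whose mesh condition is also far more demanding than the necessary condition $Lh\to0$. Third, we do not show that a particular training algorithm reaches the tolerance in \eqref{lsnn}. Local minima of the exact functional in $\cK^k$ are harmless by Theorem~\ref{t:main}, but a parametrization may introduce others.

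\section{Appendix}\label{secA}

This appendix contains the two proofs deferred from Sections~\ref{sec4} and~\ref{sec5}.

\begin{proof}[Proof of Lemma~\ref{l:smooth}]
Take $k=1$ and put $r=\sqrt\mu$. Extend $v$ to $t<0$ and $t>\tau$ by its traces. By scaling a fixed smooth function, choose a nonnegative mollifier $\psi$ of unit mass, supported in $\{|x|\le r/L,\ |t|\le r/\Lambda\}$, with
\[
\int|\nabla\psi|\le CL/r,\qquad \int|\psi_t|\le C\Lambda/r .
\]
Then $\bar v=\psi*v$ belongs to $\cK^1$, and $\|\bar v-v\|_\infty\le2r$. Let $\Omega'=\T^d\times(r/\Lambda,\ \tau-r/\Lambda)$, which may be empty. We make three comparisons on $\Omega'$.

First, with $z=(x,t)$,
\[
\big(\Div\bff(\bar v)-\psi*\Div\bff(v)\big)(z)=\int\psi(z-z')\,\big[a(\bar v(z))-a(v(z'))\big]\cdot\nabla v(z')\,dz' ,
\]
and this is at most $4M_2Lr$ in absolute value.

Second, $\DivT\bff(\bar v)$ on a cell is a sum over the $d+1$ coordinate directions. Each term is a convex combination of difference quotients, across the cell, of the corresponding component of $\bff(\bar v)$. The oscillation of each first derivative of $\bff(\bar v)$ over a cell is at most
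\[
C\Lambda(hL+\delta\Lambda)/r+CL\mu\le C\Lambda r .
\]
Hence $|\DivT\bff(\bar v)-\Div\bff(\bar v)|\le C\Lambda r$.

Third, let $\boldsymbol\sigma$ be the lowest-order Raviart--Thomas field with the numerical fluxes of $v$. Its $i$th component is, on each cell, an affine function of $z_i$ alone, equal to $|F|^{-1}\cQ_F(\bff_i(v))$ on the two faces $F$ normal to that direction. Normal components are continuous across faces, so $\Div\boldsymbol\sigma=\DivT\bff(v)$ in the sense of distributions. Also $|\boldsymbol\sigma-\bff(v)|\le C\mu$. Moving the derivatives onto $\psi$ gives
\[
|\psi*\Div\bff(v)-\psi*\DivT\bff(v)|\le C\mu\Lambda/r=C\Lambda r\quad\text{on }\Omega' .
\]

Combining the three comparisons, we have on $\Omega'$
\[
|\Div\bff(\bar v)-\psi*\DivT\bff(v)|+|\DivT\bff(\bar v)-\psi*\Div\bff(v)|\le C\Lambda r .
\]
The exact and discrete divergences of every member of $\cK^1$ are bounded by $C\Lambda$. Convolution with $\psi$ does not increase the $L^2$ norm, and $|\Omega_1\setminus\Omega'|\le2r/\Lambda$. Therefore
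\[
\|\Div\bff(\bar v)\|_{0,\Omega_1}^2\le\|\DivT\bff(v)\|_{0,\Omega_1}^2+C\tau\Lambda^2r+C\Lambda r,
\]
and the same holds with the two operators exchanged. The mismatch terms differ by at most $C\alpha(r+\mu)\le C\Lambda r$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:prof}]
Write $G(x)=\Pi(-x)$. Let $v$ be a solution as in the statement, and put $v_0=v(\cdot,0)$. A Lipschitz solution is constant along its characteristics, which are straight and do not cross. If $x<y$ and $v_0(x)>v_0(y)$, the slope bound at time $\lambda$ therefore gives
\[
v_0(x)-v_0(y)\le y-x-\lambda\big(v_0(x)^3-v_0(y)^3\big).
\]
Hence $x+q_s(v_0(x))$ is nondecreasing in $x$, for every $s$.

By continuity, there is $\xi_*\in[0,1]$ with $v_0(-\xi_*)=\xi_*=G(-\xi_*)$. Take $s=\xi_*^3$, so that $q_s(\xi_*)=\xi_*$. The monotonicity just proved and the bound $|\partial_xB_s|\le1$ imply
\[
v_0\le B_s(\cdot,0)\le G\ \text{ for }x\le-\xi_*,\qquad v_0\ge B_s(\cdot,0)\ge G\ \text{ for }x\ge-\xi_* .
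\]
So $B_s$ has a strictly smaller mismatch than $v$ unless $v=B_s$.

It remains to minimize $D(s)=\int(B_s(x,0)-G(x))^2dx$ over $[0,1]$. Using $\partial_sB_s=-\lambda\,\partial_xB_s$ and substituting $x=-q_s(\xi)$, we get
\[
D'(s)=2\lambda\int_0^1\big(\xi-\Pi(q_s(\xi))\big)\,d\xi .
\]
This is negative at $s=0$ and positive at $s=1$. It is strictly increasing in between, because $0<q_s<1$ near $\xi=s^{1/3}$. Thus $D$ has a unique minimizer $s_\lambda\in(0,1)$, which is the unique root of \eqref{speed} in $[0,1]$.

To locate the root, use the identity
\begin{equation}\label{clip}
\int_0^1\Pi(q_s)\,d\xi=\frac12+\lambda\Big(\frac14-s\Big)-\int_0^1(q_s-1)_+\,d\xi+\int_0^1(-q_s)_+\,d\xi .
\end{equation}
Let $q=q_{1/4}$. It is increasing and strictly convex, with $q(0)<0$ and $q(1)>1$. Let $q(\xi_0)=0$ and $q(\xi_1)=1$, and let $l$ be the affine function that agrees with $q$ at these two points. Then $q<l$ between them and $q\ge l$ elsewhere. If $\xi_0+\xi_1\ge1$, then
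\[
\int_0^1\Pi(q)<\int_0^1\Pi(l)=1-\frac{\xi_0+\xi_1}2\le\frac12 .
\]
If instead $1-\xi_1>\xi_0$, then
\[
\int_0^1(q-1)_+\ge\int_0^1(l-1)_+>\int_0^1(-l)_+\ge\int_0^1(-q)_+ ,
\]
and \eqref{clip} again gives $\int_0^1\Pi(q)<\frac12$. In both cases $D'(\frac14)>0$, so $s_\lambda<\frac14$.

Finally, $q_s'=1+O(\lambda)$, $q_s(0)=-\lambda s$, and $q_s(1)=1+\lambda(1-s)$. Uniformly for $s\in[0,1]$, the last two integrals in \eqref{clip} therefore equal $\frac12\lambda^2(1-s)^2+O(\lambda^3)$ and $\frac12\lambda^2s^2+O(\lambda^3)$. Hence
\[
\frac14-s_\lambda=\frac\lambda2(1-2s_\lambda)+O(\lambda^2)=\frac\lambda4+O(\lambda^2).\qedhere
\]
\end{proof}

\end{document}
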